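# The Limits of Convex Multiple-Expert Routing: Sharp Realizable $\mathcal H$-Consistency for Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong (2025) gave convex surrogate losses for deferral that are both Bayes-consistent and realizable $\mathcal H$-consistent in two cases: there are two experts, or at most one expert is correct on each example. We determine how much of this guarantee a convex loss can retain for arbitrary costs. To each cost vector $c$ we associate an explicit polyhedral cone $A_c$ of score vectors. We construct two convex surrogates that admit $\mathcal H$-consistency bounds for all costs and are realizable consistent whenever the scores of some hypothesis lie in these cones. We then prove matching lower bounds. No convex Bayes-consistent surrogate has this guarantee for a strictly larger family of cones. If the surrogate treats the experts symmetrically, a single input of arbitrarily small probability, with realizing scores outside the closure of $A_c$, can make it select a most expensive expert almost always. For classification costs, $A_c$ requires the average score of the correct experts to exceed the score of every incorrect one. Finally, on a permutation-closed set of costs, the unrestricted guarantee is attainable exactly when each cost vector has at most one entry below its mean.

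## 1. Introduction

A deferral system scores several possible actions and takes the one with the largest score. An action may be to predict a label or to consult an expert. The scores are trained with a surrogate loss, and three properties of that loss are desirable. Bayes-consistency protects against noise. Realizable $\mathcal H$-consistency ensures that a perfect router is found when the hypothesis set $\mathcal H$ contains one. Convexity makes linear and kernel routers tractable to train.

Mao, Mohri and Zhong (2025), henceforth MMZ, obtain the first two properties in the *single-stage* scenario with a non-convex loss. In the *two-stage* scenario they obtain all three for two experts. For more experts they do so when the costs are classification errors and no two experts are correct together. This excludes experts with overlapping domains, as well as graded costs such as fees.

Some restriction is to be expected, since realizable linear deferral is computationally hard (Mozannar et al., 2023). But it need not be a restriction on the costs. Can a convex surrogate be Bayes-consistent for all costs and still succeed on a substantial class of realizable problems? What is the largest such class?

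We answer both questions by describing which score vectors the perfect router may use. In Section 3, we define the *covariance cones* $A_c$ and two convex surrogates, and prove their guarantees. In Section 4, we show that these cones are optimal. In Section 5, we treat classification costs and characterize when no restriction on the scores is needed. Table 1 compares the guarantees. Appendix A discusses related work, and Appendices B–D contain the proofs.

**Table 1.** Guarantees with $K$ actions.

| Surrogate | Costs | Convex | $\mathcal H$-consistency bound | Realizing scores allowed |
|---|---|---|---|---|
| MMZ, mean absolute error | single-stage | no | $Kt$ | all |
| MMZ, two experts | $K=2$ | yes | from the binary loss | all |
| MMZ, two-stage logistic | 0/1, at most one zero | yes | $2\sqrt t$ | all |
| Average-prediction hinge (Appendix A) | 0/1 | yes | none for $K\ge3$ | $A_c$ |
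| This paper | all of $[0,1]^K$ | yes | $Kt$ or $2\sqrt t$ | $A_c$, which is optimal |

## 2. Preliminaries

**Multiple-expert deferral.** There are $K\ge2$ actions. An example $(x,y)$ determines a cost vector $c=c(x,y)$ in a set $\mathcal C\subseteq[0,1]^K$. In the two-stage scenario, the actions are the $n_e$ experts. In the single-stage scenario, they are the $n$ labels, with costs $1_{j\ne y}$, and the $n_e$ experts.

A hypothesis $h\colon\mathcal X\to\mathbb R^K$ selects $\mathsf h(x)\in\arg\max_j h_j(x)$ by a fixed tie-breaking rule, and its deferral error is $\mathcal E_{\rm def}(h)=\mathbb E[c_{\mathsf h(x)}]$. We work directly with distributions of $(x,c)$. We write $e_j$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_T$ for the indicator of $T\subseteq[K]$.

**Surrogate losses.** A surrogate $L$ assigns to each $c\in\mathcal C$ a function $L_c\colon\mathbb R^K\to\mathbb R$ that is bounded below. It is *convex* if every $L_c$ is convex. It is *symmetric* if $\mathcal C$ is closed under coordinate permutations $\sigma$ and $L_{\sigma c}(\sigma r)=L_c(r)$. The two-stage losses of MMZ satisfy this identity.

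Let $\mathcal E_L(h)=\mathbb E[L_c(h(x))]$ and $\mathcal E_L^*(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_L(h)$. A sequence in $\mathcal H$ is *minimizing* if its surrogate error tends to this infimum.

**Definition 2.1.** $L$ is *Bayes-consistent* if, for every distribution with costs in $\mathcal C$, every minimizing sequence over all measurable functions also minimizes $\mathcal E_{\rm def}$.

**Definition 2.2.** $L$ admits an *$\mathcal H$-consistency bound* with function $\Gamma$ if, for all distributions and all $h\in\mathcal H$,
$$\mathcal E_{\rm def}(h)-\mathcal E^*_{\rm def}(\mathcal H)+\mathcal M_{\rm def}(\mathcal H)\le\Gamma\big(\mathcal E_L(h)-\mathcal E_L^*(\mathcal H)+\mathcal M_L(\mathcal H)\big).$$
Here $\mathcal M_L(\mathcal H)=\mathcal E_L^*(\mathcal H)-\mathbb E_x\inf_{h\in\mathcal H}\mathbb E[L_c(h(x))\mid x]$ is the minimizability gap, and $\mathcal M_{\rm def}$ is defined likewise.

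The gaps vanish for the class of all measurable functions, so our bounds will imply Bayes-consistency.

**Realizability.** The score vectors that select only cheapest actions form the open cone
$$R_c=\{u\in\mathbb R^K:\ \arg\max u\subseteq\arg\min c\}.$$
A *witness family* $\mathcal U=(U_c)_{c\in\mathcal C}$ consists of open cones, not necessarily convex, with $-c\in U_c\subseteq R_c$.

**Definition 2.3.** $L$ is *$\mathcal U$-realizable consistent* if the following holds for every $\mathcal H$ closed under scaling and every distribution. If some $h^*\in\mathcal H$ satisfies $h^*(x)\in U_c$ almost surely, then $\mathcal E_{\rm def}(h_k)\to\mathbb E[\min_jc_j]$ for every minimizing sequence $(h_k)$ in $\mathcal H$.

For $\mathcal R=(R_c)$ and costs with minimum zero, this is realizable $\mathcal H$-consistency for all scale-closed classes, with two conventions. We use sequences because losses such as the logistic loss need not have minimizers. We also require that $h^*$ not rely on tie-breaking, as the scaling proofs of MMZ do implicitly.

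## 3. Convex Multiple-Expert Deferral

We first define the cones and the surrogates. We then state their realizable guarantee and their $\mathcal H$-consistency bounds. Throughout this section, $\mathcal C=[0,1]^K$.

### 3.1 Covariance Cones and Surrogate Losses

Fix $c$ and let $Z=\arg\min c$. For nonempty $T\subseteq[K]$, define
$$\theta_T=\frac1{|T|}\sum_{j\in T}c_j,\qquad g^T_j=(c_j-\theta_T)\,1_{j\in T}.$$
Call $T$ *admissible* if $c_l>\theta_T$ for every $l\notin T$. Both $Z$ and $[K]$ are admissible. Every admissible $T$ contains $Z$, and $g^T\neq0$ unless $T=Z$. The *covariance cone* is
$$A_c=\{u:\ \langle g^T,u\rangle<0\text{ for every admissible }T\ne Z\},\qquad\mathcal A=(A_c).$$

Thus scores and costs must be negatively correlated on each such $T$. Since
$$\langle g^T,u\rangle=\frac1{|T|}\sum_{i<j\text{ in }T}(c_i-c_j)(u_i-u_j),$$
the cone contains every $u$ that ranks cheaper actions above more expensive ones, including $u=-c$. Its closure $\overline{A_c}$ is given by the non-strict inequalities.

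For example, let $c=(0,a,1)$. If $a\ge\frac12$, then $A_c=R_c$. If $0<a<\frac12$, then
$$A_c=\{u:\ u_2<u_1,\ \ (2-a)u_3<(1+a)u_1+(1-2a)u_2\}.$$

**Lemma 3.1.** For every $c$, the following hold.

(a) Every nonempty $B\subseteq[K]$ lies in an admissible set $\hat B$ with $g_l^{\hat B}\le0$ for all $l\notin B$.

(b) For every $v\in\mathbb R^K$, some $j\in\arg\max v$ belongs to all the admissible sets that maximize $\langle g^T,v\rangle$.

(c) If $T,T'$ are admissible, then $\langle g^{T'},\mathbf 1_T\rangle\le0$, with equality only if $T'\subseteq T$.

(d) $A_c\subseteq R_c$, so $\mathcal A$ is a witness family.

The proof is in Appendix B.1. Let $P_c$ be the convex hull of the vectors $g^T$ with $T$ admissible. Our surrogates are
$$L^{\rm hin}_c(r)=\max_{T\text{ admissible}}\big\{\theta_T+\langle g^T,r\rangle\big\}-\min_jc_j,$$
$$L^{\rm sm}_c(r)=\max_{g\in P_c}\big\{\langle g,r+c\rangle-\tfrac12\|g\|_2^2\big\}.$$
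Both are convex, non-negative and symmetric. The gradient of $L^{\rm sm}_c$ is the Euclidean projection of $r+c$ onto $P_c$. It is therefore 1-Lipschitz, with entries in $[-1,1]$. Both losses can be evaluated in polynomial time (Appendix B.4).

### 3.2 Realizable Guarantee

**Theorem 3.2.** $L^{\rm hin}$ and $L^{\rm sm}$ are $\mathcal A$-realizable consistent.

The proof is in Appendix B.3. Any number of actions may be correct together, and the costs may take any values.

### 3.3 Bounds for Arbitrary Distributions

**Theorem 3.3.** Suppose that $\{h(x):h\in\mathcal H\}=\mathbb R^K$ for every $x$. Then $L^{\rm hin}$ admits an $\mathcal H$-consistency bound with $\Gamma(t)=Kt$, and $L^{\rm sm}$ admits one with $\Gamma(t)=2\sqrt t$. In particular, both are Bayes-consistent.

The proof is in Appendix B.2. The hypothesis holds for the symmetric and complete classes considered by MMZ. The first bound matches their bound for the mean absolute error loss, now with a convex loss. The second matches their two-stage logistic bound for costs ranging up to 1, without their assumption $\sum_{j'\ne j}c_{j'}\ge n_e-2$.

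## 4. Matching Lower Bounds

We now show that convexity and Bayes-consistency force the inequalities defining $A_c$. We assume neither differentiability nor the existence of minimizers.

### 4.1 Optimality of the Covariance Cones

**Theorem 4.1.** Let $L$ be convex, Bayes-consistent and $\mathcal U$-realizable consistent.

(i) If $L$ is symmetric, then $U_c\subseteq A_c$ for all $c\in\mathcal C$.

(ii) If $\mathcal C\supseteq\{0,1\}^K$ and $U_c\supseteq A_c$ for all $c\in\mathcal C$, then $\mathcal U=\mathcal A$, whether or not $L$ is symmetric.

Together with Section 3, part (i) gives an exact characterization on any permutation-closed cost set: *a symmetric convex surrogate that is Bayes-consistent and $\mathcal U$-realizable consistent exists if and only if $U_c\subseteq A_c$ for all $c$.* By part (ii), giving up symmetry cannot strictly improve on this guarantee.

The proof, in Appendix C.3, uses two lemmas. The first turns growth of the loss along a correct score vector into a counterexample.

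**Lemma 4.2.** Let $c$ be non-constant, let $L_c$ be convex, and let $u\in R_c$. Suppose that $L_c$ has an affine minorant whose slope $g$ satisfies $\langle g,u\rangle>0$. For every $\epsilon\in(0,\frac12)$, there are a vector space $\mathcal H$ of dimension at most $2K$ and a distribution on at most three inputs, all with cost $c$, such that:

- Some $h^*\in\mathcal H$ outputs a positive multiple of $-c$ everywhere, except possibly on one input of probability $\epsilon$, where it outputs a positive multiple of $u$.
- Some minimizing sequence eventually selects a most expensive action with probability at least $1-2\epsilon$. If $L_c(0)>\inf L_c$, then every minimizing sequence does so.

The second lemma shows that Bayes-consistency produces such minorants.

**Lemma 4.3.** Let $L$ be convex, symmetric and Bayes-consistent. For every $c\in\mathcal C$ and every admissible $T\ne Z$, there are $\kappa>0$ and $b>\inf L_c$ such that
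$$L_c(r)\ge b+\kappa\langle g^T,r\rangle\qquad\text{for all }r.$$

Hence, for such a loss, the strong conclusion of Lemma 4.2 holds for every $u\in R_c\setminus\overline{A_c}$.

### 4.2 Linear Routers

The threshold in Theorem 4.1(i) is the same for the usual class of linear routers.

**Theorem 4.4.** Let $L$ be convex, symmetric and Bayes-consistent, and suppose that $\mathcal C$ contains the vectors $\mathbf 1-e_j$. Let $c\in\mathcal C$, $u\in R_c\setminus\overline{A_c}$ and $\mathcal H=\{x\mapsto Wx:W\in\mathbb R^{K\times K}\}$. There is a finitely supported distribution such that:

- The identity map selects a cheapest action on every example, and its scores lie in the covariance cone on every example except $(u,c)$.
- Every minimizing sequence has $\liminf_k\mathcal E_{\rm def}(h_k)>\mathbb E[\min_jc_j]$.

The proof is in Appendix C.4.

## 5. Special Cost Structures

### 5.1 Classification Costs

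Let $c\in\{0,1\}^K$ be non-constant, so that $Z$ is the set of correct actions. The admissible sets are the supersets of $Z$. Writing $r(T)=\sum_{j\in T}r_j$, we have $\langle g^T,r\rangle=\frac{|Z|}{|T|}r(T)-r(Z)$. Therefore
$$A_c=\Big\{u:\ \frac{u(Z)}{|Z|}>\max_{l\notin Z}u_l\Big\},\qquad L^{\rm hin}_c(r)=1-r(Z)+|Z|\max_{T\supseteq Z}\frac{r(T)-1}{|T|}.$$
The loss is computed by sorting the scores of the incorrect actions. For these costs, convexity alone already imposes the limit.

**Theorem 5.1.** Let $L$ be convex and $\mathcal U$-realizable consistent, and let $c\in\mathcal C\cap\{0,1\}^K$ be non-constant. If $U_c$ is invariant under permutations of $Z$, or if $U_c\supseteq A_c$, then $U_c\subseteq A_c$.

The proof is in Appendix D.1. The theorem makes no assumption on $\mathcal C$, so it applies to both the single-stage and two-stage scenarios.

### 5.2 Unrestricted Realizability

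**Theorem 5.2.** Let $\mathcal C$ be closed under permutations. The following are equivalent.

(a) Some convex surrogate, symmetric or not, is both Bayes-consistent and $\mathcal R$-realizable consistent.

(b) Every $c\in\mathcal C$ has at most one entry strictly below $\frac1K\sum_jc_j$.

When (b) holds, $L^{\rm hin}$ and $L^{\rm sm}$ are such surrogates.

The proof is in Appendix D.2. Condition (b) explains both convex cases found by MMZ. It always holds for two experts. For classification costs, it says that at most one expert is correct, unless all are. It also covers further cases, such as the permutations of $(0,a,1)$ with $a\ge\frac12$.

## 6. Future Work

Our lower bounds concern convex losses with one score per action and the largest-score decision rule. They do not cover additional outputs or other decoders. We also have not classified the maximal witness families of asymmetric losses, which may be incomparable with $\mathcal A$. This matters for single-stage deferral with fees, where our positive results apply but optimality remains open. The losses have not been evaluated empirically.

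## 7. Conclusion

Convexity and Bayes-consistency are compatible with a realizable guarantee for every cost vector. The covariance cones give the exact extent of that guarantee for symmetric losses, and no convex Bayes-consistent loss strictly extends it. Two explicit surrogates attain the limit with the same $\mathcal H$-consistency constants as the earlier non-convex or cost-restricted losses.

## A. Related Work

Long and Servedio (2013) separated Bayes-consistency from realizable $\mathcal H$-consistency. For deferral, convex Bayes-consistent losses were given by Mozannar and Sontag (2020) and Verma et al. (2023). Mozannar et al. (2023) and Mao et al. (2024) obtained realizable guarantees for one expert with non-convex losses, and MMZ treated multiple experts. Liu et al. (2026) and Montreuil et al. (2026) propose further multiple-expert losses and study their Bayes-consistency.

Two special cases of our construction are known. For 0/1 costs, membership in $A_c$ is the average separability condition of Bhattacharjee and Manwani (2019), who build on the averaged scores of Cour et al. (2011). Their average-prediction hinge loss becomes the Crammer–Singer loss when one action is correct, so it is not Bayes-consistent for $K\ge3$ (Liu, 2007). For ordinary classification costs $c=\mathbf 1-e_y$, the loss $L^{\rm hin}$ is the Restricted-Max-Margin loss of Nowak-Vila et al. (2022). To our knowledge, the cones for general costs, their compatibility with Bayes-consistency, and their optimality are new.

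Several of our tools are standard. The analysis of $L^{\rm hin}$ uses sparsemax (Martins and Astudillo, 2016) and an embedding in the sense of Finocchiaro et al. (2019). The quadratic smoothing is that of cost-augmented Fenchel–Young losses (Blondel et al., 2020), here over a cost-dependent polytope. Examples of large norm were used against convex losses by Long and Servedio (2010). Varying a distribution while preserving a subgradient relation is a technique of Ramaswamy and Agarwal (2016).

## B. Convex Multiple-Expert Deferral: Proofs

### B.1 Proof of Lemma 3.1

(a) The function
$$f_B(\theta)=\sum_{l\in B}(c_l-\theta)+\sum_{l\notin B}\min(c_l-\theta,0)$$
is continuous and strictly decreasing, with a unique root $\theta$. The set $\hat B=B\cup\{l:c_l\le\theta\}$ has mean cost $\theta$. It is therefore admissible, and $g^{\hat B}_l\le0$ outside $B$.

(b) If $Z$ meets $\arg\max v$, take $j$ in the intersection. Otherwise, take any $j\in\arg\max v$ and an admissible $T\not\ni j$. We show that $T$ is not a maximizer.

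Put $B=T\cup\{j\}$. Since $f_B(\theta_T)=c_j-\theta_T>0$, we have $\theta_{\hat B}>\theta_T$. The vector $d=g^{\hat B}-g^T$ is thus negative on $T$ and non-positive outside $B$, and its entries sum to zero. Hence
$$\langle d,v\rangle=\sum_{l\ne j}d_l(v_l-v_j)>0,$$
because all terms are non-negative and those with $l\in Z$ are positive.

(c) If $\theta_{T'}\le\theta_T$, then $\langle g^{T'},\mathbf 1_T\rangle=-\sum_{l\in T'\setminus T}(c_l-\theta_{T'})$, and each summand is positive. If $\theta_{T'}>\theta_T$, admissibility of $T'$ gives
$$\langle g^{T'},\mathbf 1_T\rangle\le\sum_{l\in T}(c_l-\theta_{T'})<0.$$

(d) For $u\in A_c$, the only maximizing set is $Z$. By (b), $\arg\max u$ meets $Z$. If it also contained some $l\notin Z$, a small increase of $u_l$ would give a point of $A_c$ whose only largest coordinate lies outside $Z$. This contradicts what we just proved. ∎

### B.2 Proof of Theorem 3.3

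Fix any law of $c$ with mean $\mu$. Let $F(r)=\mathbb E[L_c(r)]$ and $a\in\arg\max r$. We prove that
$$\mu_a-\min_j\mu_j\le\Gamma\big(F(r)-\inf F\big).\tag{1}$$
Applying (1) conditionally on $x$ and using Jensen's inequality gives the theorem.

**Case I: $L^{\rm hin}$.** Let $\pi$ be the Euclidean projection of $r$ onto the probability simplex, so that $\pi_j=\max(r_j-\tau,0)$ for some $\tau$. Let $B$ be its support. Then $\pi_a\ge1/K$, and $r=\pi-\nu+\tau\mathbf 1$ with $\nu\ge0$ vanishing on $B$. By Lemma 3.1(a),
$$\theta_{\hat B}+\langle g^{\hat B},r\rangle=\langle c,\pi\rangle-\langle g^{\hat B},\nu\rangle\ge\langle c,\pi\rangle.$$
So $L^{\rm hin}_c(r)\ge\langle c,\pi\rangle-\min c$.

For admissible $T$, the quantity $\theta_T+g_j^T$ equals $c_j$ when $j\in T$ and is smaller otherwise. So $L_c^{\rm hin}(e_j)=c_j-\min c$. Consequently,
$$F(r)-\inf F\ge\langle\mu,\pi\rangle-\min\mu\ge\frac{\mu_a-\min\mu}K.$$

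**Case II: $L^{\rm sm}$.** Fix $c$. Let $g=\nabla L_c^{\rm sm}(r)$ and $v=r+c-g$. Since $g$ is the projection of $r+c$ onto $P_c$, it maximizes $\langle\cdot,v\rangle$ on $P_c$. It is therefore a convex combination of maximizing vectors $g^T$. By Lemma 3.1(b), all the corresponding sets contain a common $j\in\arg\max v$.

The vector $g^T-c$ equals $-\theta_T$ on $T$ and is smaller elsewhere. Thus $g-c$ is maximal at $j$. In the decomposition $r=v+(g-c)$, both terms are maximal at $j$, so both are maximal at every largest coordinate of $r$. In particular,
$$g_a-g_i\ge c_a-c_i\qquad\text{for all }i.$$

Take $i\in\arg\min\mu$ and average over $c$. This gives $\|\nabla F(r)\|_2^2\ge\frac12(\mu_a-\mu_i)^2$. Since $\nabla F$ is 1-Lipschitz,
$$F(r)-\inf F\ge F(r)-F(r-\nabla F(r))\ge\tfrac12\|\nabla F(r)\|_2^2\ge\tfrac14(\mu_a-\mu_i)^2.\qquad∎$$

### B.3 Proof of Theorem 3.2

Let $u\in A_c$. For either loss, $t\mapsto L_c(tu)$ is non-increasing on $t\ge0$, and $L_c(0)\le K$. Also $L_c(tu)=0$ for large $t$, since $\langle g^T,tu\rangle\to-\infty$ for all admissible $T\ne Z$. Dominated convergence along $th^*$ gives $\mathcal E_L^*(\mathcal H)=0$.

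Now apply (1) to point masses, for which $\inf F=0$. Jensen's inequality yields
$$\mathcal E_{\rm def}(h)-\mathbb E[\min c]\le\Gamma(\mathcal E_L(h))\qquad\text{for every }h.\qquad∎$$

### B.4 Evaluating the Losses

Let $Q$ be the set of pairs $(g,\theta)$ such that $\theta\ge\min c$, $\sum_lg_l=0$, and
$$\min(c_l-\theta,0)\le g_l\le c_l-\theta\qquad\text{for all }l.$$
These conditions imply $\theta\le\theta_{[K]}$. They are linear when $\theta$ lies between two consecutive sorted costs. So $Q$ is a union of at most $K$ explicit polytopes. It contains $(g^T,\theta_T)$ for every admissible $T$.

Conversely, let $(g,\theta)\in Q$ and $T=\{l:g_l=c_l-\theta\}$. This set contains every $l$ with $c_l\le\theta$. If $g$ vanishes outside $T$, then $T$ is admissible and $(g,\theta)=(g^T,\theta_T)$.

Otherwise, $0<g_j<c_j-\theta$ for some $j\notin T$. Some other entry is then negative, so $\theta>\min c$. Add $s$ to $\theta$, subtract $s$ from $g_l$ for $l\in T$, and add $|T|s$ to $g_j$. The result lies in $Q$ for small $s$ of either sign, so $(g,\theta)$ is not extreme.

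Hence $\operatorname{conv}Q$ is the convex hull of the admissible pairs. The loss $L^{\rm hin}$ is computed by at most $K$ linear programs. The convex hull of a union of $K$ explicit polytopes has a linear extended formulation of polynomial size, so $L^{\rm sm}$ is computed by a convex quadratic program of polynomial size.

## C. Matching Lower Bounds: Proofs

We repeatedly use the following consequence of Bayes-consistency for a convex surrogate.

**Tie principle.** Fix a finitely supported law of $c$, and let $(r_k)$ be a minimizing sequence for $\mathbb E[L_c(\cdot)]$. If $j\in\arg\max r_k$ for infinitely many $k$, then $j$ minimizes $\mathbb E[c_j]$.

Indeed, finite convex functions are continuous. Along that subsequence, we can raise coordinate $j$ slightly and keep the sequence minimizing. Bayes-consistency on a single input then applies.

### C.1 Proof of Lemma 4.2

Subtract a constant so that $\inf L_c=0$. If $L_c(0)=0$, use one input and $\mathcal H=\mathbb R^K$. Then $h^*=-c$ and the minimizing sequence $c/k$ have the required properties.

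Suppose that $L_c(0)>0$. Write the given minorant as $b+\langle g,\cdot\rangle$, and take $g_0\in\partial L_c(0)$. Choose $\lambda\in(0,1]$ such that $\beta=L_c(0)+\lambda b>0$. Define
$$t(w,w')=\langle g_0,w\rangle+\lambda\langle g,w'\rangle.$$
Since $L_c\ge\lambda L_c$, we have $L_c(w)+L_c(w')\ge\beta+t(w,w')$.

Take inputs $x_0,x_1,x_2$ with probabilities $1-2\epsilon,\epsilon,\epsilon$. For a constant $\delta>0$ chosen below, let $\mathcal H$ consist of the maps
$$h_{w,w'}(x_0)=-\delta\,t(w,w')\,c,\qquad h_{w,w'}(x_1)=w,\qquad h_{w,w'}(x_2)=w'.$$
For large $N$ we have $t(-c,Nu)>0$, so $h^*=h_{-c,Nu}$ has the first property.

Require $\delta|\langle g_0,c\rangle|\le\epsilon$. Whenever $t=t(w,w')\ge0$,
$$\mathcal E_L(h_{w,w'})\ge(1-2\epsilon)\big(L_c(0)-\delta t\langle g_0,c\rangle\big)+\epsilon(\beta+t)\ge(1-2\epsilon)L_c(0)+\epsilon\beta.$$
Fix $w_0$ with $2L_c(w_0)<\beta$. For small $\delta$, continuity makes $\mathcal E_L(h_{w_0,w_0})$ strictly smaller than the right-hand side. Every minimizing sequence therefore eventually has $t<0$. Its score at $x_0$ is then a positive multiple of $c$. ∎

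**Consequence.** Let $L$ be convex and $\mathcal U$-realizable consistent, and let $c$ be non-constant. By the lemma,
$$\langle g,u\rangle\le0\quad\text{for all }u\in U_c\text{ and all slopes }g\text{ of affine minorants of }L_c.\tag{2}$$
This inequality extends to the closed convex hull of $U_c$. Applying it to a subgradient at $r+u$ gives
$$L_c(r+u)\le L_c(r)\quad\text{for all }r\text{ and all }u\in\overline{\operatorname{conv}}\,U_c.\tag{3}$$

### C.2 Proof of Lemma 4.3

Let $V$ be the space of vectors supported on $T$ whose entries sum to zero. Then $V^\perp$ consists of the vectors constant on $T$. The function
$$\phi(v)=\inf_{w\in V^\perp}L_c(v+w)$$
is finite and convex on $V$. Put $b=\phi(0)$, and let $g\in V$ be a subgradient of $\phi$ at $0$. Then $L_c(r)\ge b+\langle g,r\rangle$ for all $r$. Choose $w_k\in V^\perp$ with $L_c(w_k)\to b$.

Let $M\colon V\to V$ be any sufficiently small linear map. Extend it to $\mathbb R^T$ by fixing $\mathbf 1_T$. The resulting matrix has row and column sums one, and its entries are close to $1/|T|$. By Birkhoff's theorem, it is the expectation of a random permutation $\sigma$ of $T$. For the random cost $\sigma c$, symmetry gives
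$$\mathbb E[L_{\sigma c}(r)]\ge b+\langle Mg,r\rangle,\qquad\mathbb E[L_{\sigma c}(w_k)]\to b,\qquad\mathbb E[\sigma c]=(c-g^T)+Mg^T.\tag{4}$$
The vector $c-g^T$ equals $\theta_T$ on $T$ and is strictly larger elsewhere. We use three choices of $M$.

**Step 1: the largest scores.** Take $M=0$. By (4), $(w_k)$ is minimizing and the optimal actions are those in $T$. Since $w_k$ is constant on $T$, the tie principle gives $\arg\max w_k=T$ for large $k$. Thus every law for which $(w_k)$ is minimizing has expected cost constant on $T$.

**Step 2: the direction of $g$.** Suppose that $g^T\notin\operatorname{span}(g)$. Choose a small $M$ with $Mg=0$ and $Mg^T\ne0$. Then $(w_k)$ is minimizing, but the expected cost is not constant on $T$. This contradicts Step 1. Hence $g=\kappa g^T$ with $\kappa\ne0$.

**Step 3: the sign of $\kappa$.** Suppose that $\kappa<0$. Fix $j\in T$ and choose a small $M$ with $Mg^T=-\eta(e_j-\mathbf 1_T/|T|)$ for some $\eta>0$. Then $j$ is the unique optimal action, so every minimizing sequence eventually has its largest score at $j$. At any such score vector $r$,
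$$\langle Mg,r\rangle=-\kappa\eta\Big(r_j-\frac{r(T)}{|T|}\Big)\ge0.$$
By (4), the infimum is $b$. So $(w_k)$ is minimizing, which contradicts Step 1 because $|T|\ge2$.

Finally, $c$ is not constant on $T$. By Step 1, $(w_k)$ is not minimizing for $L_c$, so $b>\inf L_c$. ∎

### C.3 Proof of Theorem 4.1

For constant $c$, we have $A_c=\mathbb R^K$ and there is nothing to prove. Otherwise, fix an admissible $T\ne Z$. It suffices to find an affine minorant of $L_c$ with slope $\kappa g^T$ for some $\kappa>0$. Then (2) gives $\langle g^T,u\rangle\le0$ on $U_c$, and the inequality is strict because $U_c$ is open.

**Part (i).** Lemma 4.3 supplies the minorant.

**Part (ii).** For $i\in T$, let $d^i$ be the cost vector equal to $0$ on $T\setminus\{i\}$ and to $1$ elsewhere. It is non-constant, and $T$ is admissible for it. Below, $d$ denotes $c$ or one of the $d^i$, and $g_d^{T'}$ denotes the vector $g^{T'}$ computed from $d$.

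By Lemma 3.1(c), $\mathbf 1_T\in\overline{A_d}$. By (3), the limit
$$\ell_d(r)=\lim_{t\to\infty}L_d(r+t\mathbf 1_T)$$
exists and defines a finite convex function with $\ell_d\le L_d$. Choose $s_d\in\partial\ell_d(0)$.

Suppose that $\langle g_d^{T'},w\rangle\le0$ for all $T'\subseteq T$ admissible for $d$. Lemma 3.1(c) then gives $w+t\mathbf 1_T\in\overline{A_d}$ for large $t$. By (3), $\ell_d(w)\le\ell_d(0)$, so $\langle s_d,w\rangle\le0$. Farkas' lemma shows that $s_d$ is a non-negative combination of these vectors $g_d^{T'}$.

In particular, $s_c$ is supported on $T$ and its entries sum to zero. The only admissible subsets of $T$ for $d^i$ are $T\setminus\{i\}$ and $T$. Therefore
$$s_{d^i}=\kappa_i\big(e_i-\mathbf 1_T/|T|\big),\qquad\kappa_i\ge0.$$

Consider non-negative weights $q_d$, not all zero, with $\sum_dq_ds_d=0$. For every $r$,
$$\sum_dq_dL_d(r)\ge\sum_dq_d\ell_d(0)=\lim_{t\to\infty}\sum_dq_dL_d(t\mathbf 1_T).$$
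By the tie principle, $\sum_dq_d\,d$ is constant on $T$. We apply this three times.

1. If $\kappa_i=0$, put all the weight on $d^i$. This is a contradiction, since $d^i$ is not constant on $T$.
2. Put weight $1/\kappa_i$ on each $d^i$. It follows that all the $\kappa_i$ equal a common $\kappa>0$.
3. Put weight $1$ on $c$ and weight $N-(s_c)_i/\kappa$ on $d^i$, with $N$ large. The subgradients cancel, so $c-s_c/\kappa$ is constant on $T$.

Hence $s_c=\kappa g^T$. The function $\ell_c(0)+\langle s_c,\cdot\rangle$ is the required minorant. ∎

### C.4 Proof of Theorem 4.4

Choose an admissible $T$ with $\langle g^T,u\rangle>0$. Let $D_j=\{x:x_j>x_l\text{ for all }l\ne j\}$.

Suppose that $\mathbf 1^\top W=0$ and $WD_j\subseteq\overline{D_j}$ for all $j$. The functional $(e_i-e_j)^\top W$ vanishes on $\overline{D_i}\cap\overline{D_j}$, which spans $(e_i-e_j)^\perp$. It therefore equals $\alpha_{ij}(e_i-e_j)^\top$ with $\alpha_{ij}\ge0$. The identities $(e_i-e_j)+(e_j-e_l)=e_i-e_l$ force all the $\alpha_{ij}$ to agree. Thus $W=\alpha(I-\mathbf 1\mathbf 1^\top/K)$ with $\alpha\ge0$.

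No matrix of this form belongs to the compact set
$$\mathcal B=\{W:\ \mathbf 1^\top W=0,\ \|W\|_F=1,\ \langle g^T,Wu\rangle\le0\}.$$
So the open sets $\{W:Wx\notin\overline{D_j}\}$, indexed by $j$ and $x\in D_j$, cover $\mathcal B$. Take a finite subcover, and rescale its points so that none equals $u$. Give each of its points $x\in D_j$ the cost $\mathbf 1-e_j$, whose covariance cone is $D_j$. Spread mass $\epsilon$ uniformly over these examples, and give mass $1-\epsilon$ to $(u,c)$. The first property holds.

Take $b$ from Lemma 4.3. Every $W$ with $\langle g^T,Wu\rangle\ge0$ has $L_c(Wu)\ge b$. Since $u\ne0$, some fixed $W_0$ has $L_c(W_0u)<b$. The losses on the other examples are bounded below. Hence, for small $\epsilon$, every minimizing sequence eventually satisfies $\langle g^T,Wu\rangle<0$.

Centering the columns of such a $W$ and normalizing it preserves its decisions and gives a matrix in $\mathcal B$. It therefore misroutes one of the finitely many chosen points, each of which has a fixed positive probability. ∎

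## D. Special Cost Structures: Proofs

### D.1 Proof of Theorem 5.1

Suppose that $U_c\not\subseteq A_c$. Since $U_c$ is open, it contains some $u$ with $u_l>u(Z)/|Z|$ for an $l\notin Z$. Form $\bar u$ by replacing the entries of $u$ on $Z$ by their mean.

We claim that $\bar u$ lies in the open convex cone $\operatorname{conv}U_c$. If $U_c$ is invariant under permutations of $Z$, this follows by averaging. If $U_c\supseteq A_c$, it follows from $\bar u-u\in\overline{A_c}$.

For any $r$, we then have $t\bar u-r\in\operatorname{conv}U_c$ for large $t$. By (3), $L_c(t\bar u)\le L_c(r)$. So $(k\bar u)_k$ is minimizing on a single input with cost $c$ and $\mathcal H=\mathbb R^K$. This problem is realized by $-c\in U_c$, but the sequence always selects an incorrect action, a contradiction. ∎

### D.2 Proof of Theorem 5.2

**(b) implies (a).** For constant $c$, we have $A_c=R_c=\mathbb R^K$. Otherwise, (b) gives $Z=\{z\}$. Every admissible $T$ has $\theta_T\le\theta_{[K]}$, so $g_l^T\ge0$ for $l\ne z$. For $u\in R_c$ and admissible $T\ne Z$,
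$$\langle g^T,u\rangle=\sum_{l\ne z}g^T_l(u_l-u_z)<0.$$
Thus $A_c=R_c$, and Theorems 3.2 and 3.3 apply.

**(a) implies (b).** Suppose that some $c\in\mathcal C$ has two entries below its mean. For each $z\in[K]$, choose a permutation $c^z$ of $c$ with a smallest entry in position $z$ and a below-mean entry in position $1$.

Take $s^z\in\partial L_{c^z}(0)$. The closure of $R_{c^z}$ contains $\pm\mathbf 1$ and $-e_l$ for all $l\ne z$. By (2), the entries of $s^z$ sum to zero, and $s^z_l\ge0$ for $l\ne z$.

Let $S$ be the matrix with rows $s^z$. For small $\eta>0$, the matrix $I+\eta S$ is stochastic. A stationary distribution $p$ of this matrix satisfies $\sum_zp_zs^z=0$. Hence $0$ minimizes $\sum_zp_zL_{c^z}$, and the tie principle shows that $\sum_zp_zc^z$ is constant. But its first entry is strictly below its mean, a contradiction. ∎
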